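# Limited resources on a fine time grid: minimax rates for proportionally-representative interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A proportionally-representative intervention fixes how much of a scarce treatment is used in each of $K$ follow-up intervals. The analyst chooses $K$, for example by coarsening a transplant registry to months or to days. We ask what this choice costs. For $n$ individuals, two treatments and a finite-state Markov confounder, we determine the minimax error for every pair of supply multipliers. Let $\Gamma=K/\{n\log(eK)\}$. Apart from two trivial policies, the error has order $n^{-1/2}+\Gamma$ if supplies are only restricted or only expanded, and order $\sqrt\Gamma$ if one is restricted and the other expanded. Uniformly consistent estimation is thus possible exactly when $K=o(n\log n)$, and substituting one treatment for another admits root-$n$ estimation only when $K$ is bounded. If treatment probabilities are instead multiplied by prescribed factors, the error has order $n^{-1/2}$. We also show that the existing inverse probability weighted estimator can be inconsistent on a fine grid, even when it uses the true propensity scores.

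## 1. Introduction

A longitudinal causal analysis usually begins by dividing follow-up into intervals. Short intervals preserve the order in which covariates and treatments occur. Their recognized cost is that histories become longer and estimators more variable [1]. For some estimands this cost is small. If treatment is given once, and an intervention multiplies its hazard by a prescribed factor, root-$n$ inference is possible even in continuous time [2].

When treatment is scarce, the factor cannot be prescribed. Abolishing one type of liver graft, for example, leaves more patients competing for the other. Sarvet et al. [3, 4] therefore solve for a separate factor in every interval, so that utilization equals a specified multiple of observed utilization. Their analysis of liver transplantation uses 120 intervals of 30 days. A daily grid would impose 3,600 constraints on each type of graft. Can the effect still be estimated?

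Here we answer this question with matching upper and lower bounds. The answer depends on the direction of the policy: restrictions and expansions tolerate a moderately fine grid, whereas substitutions lose accuracy as soon as $K$ grows. To our knowledge, the question has not been studied. The theory in [3] holds $K$ fixed, and related work on optimal allocation focuses on a single decision [5, 6].

The closest results concern the average effect of a point treatment when a confounder has $J$ levels. Zeng et al. [7] proved a lower bound of order $n^{-1/2}+J/(n\log n)$, and a matching estimator is reported in [8]. Rates resembling $\sqrt\Gamma$ are known for $L_1$ norms and distances [9–11]. Those functionals are sums over separate cells. Our confounder may be binary, but the intervals are linked by a nonlinear recursion with $K$ unknown transition matrices.

Our lower bounds use the moment-matching method of [9, 10, 12]. For the upper bounds, we replace the usual polynomial approximations [12, 13] by an exact conversion of Poisson counts into folded Gaussian observations, followed by a deconvolution kernel [14]. One estimator then attains both nonparametric rates. Proofs are given in the appendices.

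## 2. Data Structure

We observe $n$ independent and identically distributed individuals over intervals $k=1,\dots,K$, without censoring. As in [3], the order within an interval is $(L_k,B_k,H_k,Y_k)$: covariates, the superior treatment, the inferior treatment, and death. Each individual is treated at most once. We call an individual *waiting* if they are alive and untreated.

We split each interval into two rounds, so that $B_k$ is assigned in round $t=2k-1$ and $H_k$ in round $t=2k$. Let $T=2K$. The *state* of a waiting individual is their current covariate value $x\in\{1,\dots,d\}$, where $d\ge2$ is fixed. Given that state, we assume the following are independent of earlier history: whether the individual is treated in the round; their outcome $Y_K$ if treated; and their next state, or death, if untreated. Define

$$r_t(x)=P(\text{waiting in state }x\text{ at round }t),$$

$$e_t(x,y)=P(\text{treated in round }t,\ Y_K=y\mid\text{waiting in state }x\text{ at round }t).$$

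Omitting $y$ denotes summation over it, so $e_t(x)$ is the propensity score. Let $Q_t$ be the substochastic transition matrix for the untreated, with missing mass representing death. Treating $r_t$ as a row vector and multiplying vectors coordinatewise, we have $r_{t+1}=\{r_t(1-e_t)\}Q_t$. Survivors keep their state after the last round.

We assume no smoothness in $t$. For a vector, $|\cdot|$ denotes the $\ell_1$ norm.

## 3. Proportionally-representative interventions

A policy multiplies the utilization of $B$ by $q\ge0$ and that of $H$ by $m\ge0$. Let $q_t$ equal $q$ in odd rounds and $m$ in even rounds. Let $\rho_t$ be the counterpart of $r_t$ under the policy. Supply minus natural demand in round $t$ is

$$\ell_t=\sum_x\{q_tr_t(x)-\rho_t(x)\}e_t(x).$$

The intervention of [3, Appendix A] has two branches. If $\ell_t\le0$, it scales down every probability of treatment by a common factor. If $\ell_t>0$, it scales down every probability of remaining untreated. Suppressing $t$, the mass treated in state $x$ with outcome $y$ is then

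$$a(x,y)=\rho(x)e(x,y)+\min(\ell,0)\,\nu^\downarrow(x,y)+\max(\ell,0)\,\nu^\uparrow(x,y),\tag{1}$$

where

$$\nu^\downarrow(x,y)=\frac{\rho(x)e(x,y)}{\sum_{x'}\rho(x')e(x')},\qquad \nu^\uparrow(x,y)=\frac{\rho(x)\{1-e(x)\}}{\sum_{x'}\rho(x')\{1-e(x')\}}\,\frac{e(x,y)}{e(x)},$$

and $a=0$ when $e=0$. In words, a shortage is shared among those who would have been treated, and a surplus among those who would not.

The g-formula for the risk of death reduces to

$$\rho_1=r_1,\qquad\rho_{t+1}=(\rho_t-a_t)Q_t,\qquad\psi=1-\sum_{t,x}a_t(x,0)-\sum_x\rho_{T+1}(x).\tag{2}$$

Under the identification conditions of [3], $\psi$ is the counterfactual risk. Our results concern the functional $\psi$ itself.

For fixed $c>0$, let $\mathcal P_K$ contain the laws satisfying, for all $t\le T$ and all $x$,

$$r_t(x)\{1-e_t(x)\}\ge c,\qquad\rho_t(x)-a_t(x)\ge c,\qquad e_t(x)\ge c|e_t|.\tag{3}$$

In words, neither waiting list is exhausted in any state, and propensities within a round are comparable. The propensities themselves may be arbitrarily small. Indeed, since treatment is given once,

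$$\sum_t|e_t|\le1/c.\tag{4}$$

## 4. Minimax rates

Define

$$\mathcal R=\inf_{\hat\psi}\sup_{P\in\mathcal P_K}\mathbb E_P|\hat\psi-\psi|,\qquad\Lambda=1+\log K,\qquad\Gamma=\frac K{n\Lambda}.$$

Constants, including those implicit in $\lesssim$ and $\asymp$, may depend on $(q,m,d,c)$ but not on $(n,K)$.

**Theorem 1.** *For every $q,m\ge0$ and $d\ge2$, there is $c_0>0$ such that, for $0<c\le c_0$ and $1\le K\le n^2$,*

$$\mathcal R\asymp\begin{cases}n^{-1/2},&(q,m)\in\{(0,0),(1,1)\},\\[2pt]\min(1,\ n^{-1/2}+\Gamma),&\text{for all other pairs with }(q-1)(m-1)\ge0,\\[2pt]\min(1,\ \sqrt\Gamma),&(q-1)(m-1)<0.\end{cases}$$

The middle case includes the three policy changes analyzed in [3]. For these, root-$n$ estimation is possible if and only if $K=O(\sqrt n\log n)$. The last case includes abolishing the inferior treatment while doubling the superior one. Its rate comes from the change of branch in (1), which matters when added supply approximately offsets added demand.

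For restrictions and substitutions, the laws used to obtain the terms in $\Gamma$ differ only in their treatment probabilities. Thus these terms remain even if every conditional outcome distribution is known. The next result confirms the role of the supply constraints.

**Theorem 2.** *For $K\le n^2$, the minimax error under (3) has order $n^{-1/2}$ in either of the following settings:*

1. *the constraints are dropped, and (1) is replaced by $a_t(x,y)=\alpha_t\rho_t(x)e_t(x,y)$ for prescribed nonnegative factors $\alpha_t$ with a fixed upper bound;*
2. *the intervention is (1), and the propensity scores $e_t(x)$ are known.*

*As in Theorem 1, the lower bound requires $c$ to be sufficiently small.*

The constraints can also be met without a change of branch. Following Kennedy [15], multiply the odds of treatment by $\delta_t$, so that

$$a(x,y)=\frac{\delta\rho(x)e(x,y)}{1+(\delta-1)e(x)},\tag{5}$$

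and choose $\delta_t$ so that $|a_t|=q_t\sum_xr_t(x)e_t(x)$. Define $\psi$ and $\mathcal P_K$ by (2) and (3).

**Theorem 3.** *Under the conditions of Theorem 1, intervention (5) has minimax error of order $\min(1,n^{-1/2}+\Gamma)$ for every $(q,m)\notin\{(0,0),(1,1)\}$.*

In words, this alternative estimand removes the additional cost of substitution, but it retains the cost of a fine grid.

## 5. Estimation

### 5.1. Inverse probability weighting

The estimator of [3] chooses each scaling factor so that the weighted number of recipients equals the supply. Consider $(q,m)=(1,0)$, with supply estimated by observed utilization. If an interval has one recipient of $B$, this procedure gives that individual weight one, whatever their covariates. It therefore misses the change in the composition of the waiting list.

**Proposition 1.** *For $(q,m)=(1,0)$ and $K\ge2$, there is a law with one binary baseline covariate, and a constant hazard of $B$ after the first interval, under which this estimator has mean absolute error $\gtrsim\min(1,K/n)$. This holds with the true propensity scores and a saturated marginal structural model.*

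By Theorem 2, an error of order $n^{-1/2}$ is attainable in the same setting.

### 5.2. A rate-optimal estimator

Suppose first that $Z\in\mathbb N^p$ has independent Poisson coordinates with mean vector $\lambda$, and that we wish to estimate $f(\lambda)$. Fix a smooth radial function $\hat k$ on $\mathbb R^p$, supported in the ball of radius $1/2$, with $\hat k(0)=1$. Let $\tilde k_\Lambda$ have Fourier transform

$$\hat k(\xi/\sqrt\Lambda)\exp(\|\xi\|_2^2/2).$$

Given $Z$, draw independent $\chi_j\ge0$ such that $\chi_j^2$ is chi-squared with $1+2Z_j$ degrees of freedom. Set

$$F(z)=f(z_1^2/2,\dots,z_p^2/2),\qquad\hat f=(F*\tilde k_\Lambda)(\chi_1,\dots,\chi_p).\tag{6}$$

Write (1) or (5) as $a=\Phi(e;r,\rho)$, with $\Phi$ extended to all arguments as in Lemma 2. Let $n'=\lfloor cn/4\rfloor$, let $\hat r_t$ be the empirical version of $r_t$, and set $\hat\rho_1=\hat r_1$. For $t=1,\dots,T$:

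1. For each $x$, draw $M\sim\mathrm{Poisson}(n')$ and take the first $M$ individuals waiting in state $x$. Let $Z_t(x,y)$ count those who are treated in this round and have outcome $y$.
2. Apply (6) to $Z_t$ and each coordinate of $f(\lambda)=n'\Phi(\lambda/n';\hat r_t,\hat\rho_t)$. Divide by $n'$ to obtain $\hat a_t$.
3. For each $x$, estimate row $x$ of $Q_t$ by the transition frequencies of the first $n'$ individuals left untreated in that state. Set $\hat\rho_{t+1}=(\hat\rho_t-\hat a_t)\hat Q_t$.

Substitute these estimates into the formula for $\psi$ in (2), and truncate to $[0,1]$. If any step has too few individuals, return $1/2$. This estimator attains the nonparametric rates in Theorems 1 and 3. Averaging over its auxiliary randomness cannot increase its error.

## 6. Conclusion

For interventions that constrain supply in every interval, the time grid determines how accurately the effect can be estimated. With the $n=93{,}812$ candidates in [3], $n^{-1/2}$ is about $0.003$. A monthly grid gives $\Gamma\approx0.0002$ and $\sqrt\Gamma\approx0.015$. A daily grid gives $0.004$ and $0.065$. These figures omit constants and are not error bounds for that analysis.

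Our lower bounds apply to every larger model, including models with richer covariate histories. Our upper bounds use the finite-state Markov assumption, and their constants have not been optimized. Smoothness of the hazards over time may permit faster rates. However, Proposition 1 shows that a correct propensity model does not suffice if the scaling factors are still solved from raw counts in each interval.

## Appendix A: Estimating a function of a Poisson mean

**Lemma 1.** *If $f$ is 1-Lipschitz on $[0,\infty)^p$, then (6) satisfies*

$$|\mathbb E\hat f-f(\lambda)|\lesssim\sqrt{|\lambda|/\Lambda}+1/\Lambda,\qquad\operatorname{Var}\hat f\lesssim\sqrt K\,(1+|\lambda|).\tag{7}$$

*If $f$ is also twice continuously differentiable away from zero, with second derivatives bounded by $1/|\lambda|$, then*

$$|\mathbb E\hat f-f(\lambda)|\lesssim1/\Lambda,\qquad\operatorname{Var}\hat f\lesssim|\lambda|+\sqrt K.\tag{8}$$

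*The constants depend only on $p$ and $\hat k$.*

*Proof.* Put $z_j=\sqrt{2\lambda_j}$ and let $N$ be standard normal in $\mathbb R^p$. By the Poisson mixture representation of the noncentral chi-squared law, $(\chi_j)_j$ has the law of $(|z_j+N_j|)_j$. The function $\tilde F=F*\tilde k_\Lambda$ is even in each coordinate, so $\hat f$ has the law of $\tilde F(z+N)$.

Let $k_\Lambda$ have Fourier transform $\hat k(\xi/\sqrt\Lambda)$. Then

$$\mathbb E\hat f=(F*k_\Lambda)(z),\qquad\operatorname{Var}\hat f\le\mathbb E\|\nabla\tilde F(z+N)\|_2^2,$$

where the second relation is the Gaussian Poincaré inequality. Both kernels are even and integrate to one. By scaling, $\int\|u\|_2^j|k_\Lambda(u)|\,du\lesssim\Lambda^{-j/2}$ for $j=1,2$.

By Cauchy–Schwarz and Plancherel, $\int(1+\|u\|_2)|\tilde k_\Lambda(u)|\,du$ is at most a constant times the $H^{p+1}$ norm of the Fourier transform of $\tilde k_\Lambda$. On its support, $\|\xi\|_2^2\le\Lambda/4$. Hence

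$$\int(1+\|u\|_2)|\tilde k_\Lambda(u)|\,du\lesssim\Lambda^{C}\exp(\Lambda/8)\lesssim K^{1/4}.\tag{9}$$

The Lipschitz condition gives

$$|F(z+u)-F(z)|\lesssim\|z\|_2\|u\|_2+\|u\|_2^2,$$

which proves the bias bound in (7). It also gives $\|\nabla F(z)\|_2\lesssim\|z\|_2$ almost everywhere. By (9), $\|\nabla\tilde F(z)\|_2\lesssim K^{1/4}(1+\|z\|_2)$, which proves the variance bound.

Under the additional condition,

$$\partial_i\partial_jF=z_iz_j\,\partial_i\partial_jf+1\{i=j\}\,\partial_if$$

is bounded away from the origin. Thus $\nabla F$ is Lipschitz on $\mathbb R^p$. Taylor expansion and the evenness of $k_\Lambda$ give bias $O(1/\Lambda)$. Finally, (9) gives $\|\nabla\tilde F-\nabla F\|_2\lesssim K^{1/4}$ everywhere, which proves the variance bound in (8). ∎

## Appendix B: Upper bounds

**Lemma 2.** *For either intervention and either multiplier, there is a function $\Phi(e;r,\rho)$ on $[0,\infty)^{2d}\times\mathbb R^d\times\mathbb R^d$ such that $a_t=\Phi(e_t;r_t,\rho_t)$ throughout $\mathcal P_K$. It is $C$-Lipschitz in $e$ and $C|e|$-Lipschitz in $(r,\rho)$.*

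*For (5), and for (1) when $(q-1)(m-1)\ge0$, it is also smooth at $e\ne0$, with second derivatives in $e$ bounded by $C/|e|$.*

*Proof.* Suppose $q,m\le1$. If $\rho_t\ge r_t$, then $\ell_t\le0$, so $a_t\le\rho_te_t$ and $\rho_{t+1}\ge r_{t+1}$. By induction, (1) always equals $\rho e+\ell\nu^\downarrow$. If $q,m\ge1$, the reverse inequalities show that it always equals $\rho e+\ell\nu^\uparrow$. In these two cases we use the corresponding formula regardless of the sign of $\ell$.

Write $e=\tau\omega$ with $\tau=|e|$. Each formula has the form $\tau\Psi(\tau,\omega,r,\rho)$. By (3), the arguments lie in a fixed compact set on which the denominators in $\Psi$ are at least $c^2$. Near this set, $\Psi$ is smooth for either single branch, and Lipschitz for the full formula (1).

For (5), the factor $\delta$ solves

$$\sum_x\frac{\delta\rho(x)\omega(x)}{1+(\delta-1)\tau\omega(x)}=q_t\sum_xr(x)\omega(x).$$

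Condition (3) gives

$$\delta=\frac{a(x)\{1-e(x)\}}{\{\rho(x)-a(x)\}e(x)}\le q_t/c^2.$$

On the resulting compact set of arguments and roots, the left side of the equation has a positive derivative in $\delta$. The implicit function theorem again gives a smooth $\Psi$ on a neighborhood.

In each case, multiply $\Psi$ by a smooth, compactly supported cutoff that equals one on the compact set. The first and second derivatives of $e\mapsto\omega$ are $O(1/\tau)$ and $O(1/\tau^2)$. The chain rule gives the stated bounds. ∎

**Lemma 3.** *Suppose that, given the preceding rounds, $\hat a_t$ has mean within $\beta_t$ of $\Phi(e_t;\hat r_t,\hat\rho_t)$ and coordinate variances at most $\sigma_t^2$ whenever $Z_t$ has independent Poisson coordinates with means $n'e_t$. Suppose that $\beta_t$ and $\sigma_t$ are nonrandom, and that $\Phi$ is $C|e|$-Lipschitz in $(r,\rho)$. Then, for $K\le n^2$,*

$$\mathbb E|\hat\psi-\psi|\lesssim\mathcal E:=n^{-1/2}+\sum_t\beta_t+\Big(\sum_t\sigma_t^2\Big)^{1/2}.$$

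*Proof.* We may assume that $n$ is large and $\mathcal E\le1$. For each $(t,x)$, generate an infinite independent sequence of treatment-and-outcome draws, and another of untreated transitions. Generate the sample by letting individuals take consecutive entries in index order.

Define $Z_t$ and $\hat Q_t$ from these sequences even when the sample is too small. Then $Z_t$ has the required Poisson law and is independent of earlier rounds. The matrix $\hat Q_t$ is unbiased and is independent of earlier rounds and of $\hat a_t$. By (3) and Chernoff bounds, this version differs from the actual estimator with probability at most $CK\exp(-n/C)\lesssim n^{-1/2}$. It suffices to analyze this version.

Write $\|X\|=(\mathbb E|X|^2)^{1/2}$, $\Delta_t=\hat\rho_t-\rho_t$ and $D_t=\max_{s\le t}\|\Delta_s\|$. The error $\hat a_s-a_s$ is the sum of a bias bounded by $\beta_s$, a martingale difference, and

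$$\Phi(e_s;\hat r_s,\hat\rho_s)-\Phi(e_s;r_s,\rho_s).$$

The last term has norm $\lesssim|e_s|(n^{-1/2}+D_s)$. Thus, for any nonrandom vectors $V_s$ with entries in $[0,1]$, (4) gives

$$\Big\|\sum_{s\le t}(\hat a_s-a_s)V_s\Big\|\lesssim\mathcal E+\sum_{s\le t}|e_s|D_s.\tag{10}$$

The same decomposition gives $\|\hat\rho_s-\hat a_s\|\lesssim1+D_s$.

Fix $t$. Let $V_{t+1}$ be the indicator of a state, and let $V_s=Q_sV_{s+1}$ for $s\le t$. Telescoping gives

$$\Delta_{t+1}V_{t+1}=\Delta_1V_1-\sum_{s\le t}(\hat a_s-a_s)V_s+\sum_{s\le t}(\hat\rho_s-\hat a_s)(\hat Q_s-Q_s)V_{s+1}.\tag{11}$$

Let $\upsilon_s(x)$ be the variance of $V_{s+1}$ after one transition from $x$, with value zero at death. Consider the chain with initial law $r_1$, transitions $Q_s$ and no treatment. Along this chain, $V_s$ is a martingale in $[0,1]$. The chain occupies $x$ at time $s$ with probability at least $r_s(x)\ge c$. Orthogonality of martingale increments therefore gives

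$$\sum_{s,x}\upsilon_s(x)\le1/c.$$

The last sum in (11) is also a martingale, and its second moment is

$$\frac1{n'}\sum_{s,x}\mathbb E\{\hat\rho_s(x)-\hat a_s(x)\}^2\,\upsilon_s(x)\lesssim\frac{(1+D_t)^2}{n}.$$

Combining this with (10),

$$D_{t+1}\le C\mathcal E+Cn^{-1/2}D_t+C\sum_{s\le t}|e_s|D_s.$$

For large $n$, the middle term is at most $D_{t+1}/2$. The discrete Grönwall inequality and (4) now give $D_{T+1}\lesssim\mathcal E$. Apply (10) once more, with $V_s$ the indicator of $y=0$, and use (2). ∎

**Upper bounds in Theorems 1 and 3.** In the smooth cases of Lemma 2, inequality (8) gives

$$\beta_t\lesssim\frac1{n\Lambda},\qquad\sigma_t^2\lesssim\frac{|e_t|}n+\frac{\sqrt K}{n^2}.$$

Hence $\mathcal E\lesssim n^{-1/2}+\Gamma+K^{3/4}/n\lesssim n^{-1/2}+\Gamma$.

In the remaining case, (7) gives

$$\beta_t\lesssim\sqrt{\frac{|e_t|}{n\Lambda}}+\frac1{n\Lambda},\qquad\sigma_t^2\lesssim\sqrt K\Big(\frac{|e_t|}n+\frac1{n^2}\Big).$$

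By (4) and Cauchy–Schwarz,

$$\mathcal E\lesssim\sqrt\Gamma+\Gamma+K^{1/4}n^{-1/2}+K^{3/4}/n\lesssim\sqrt\Gamma+\Gamma.$$

Since the error is at most one, this is the claimed bound. The pairs $(0,0)$ and $(1,1)$ are covered by Theorem 2, with all $\alpha_t=0$ or all $\alpha_t=1$. ∎

**Upper bound in Theorem 2.** In both settings,

$$a_t(x,y)=A_t(x;r_t,\rho_t)\,e_t(x,y)$$

for a known function $A_t$. By (3), it is bounded and Lipschitz in $(r,\rho)\in[0,1]^d\times[c,1]^d$, uniformly in $t$. Project its arguments onto this set, and use $\hat a_t(x,y)=A_t(x;\hat r_t,\hat\rho_t)Z_t(x,y)/n'$. Lemma 3 applies with $\beta_t=0$ and $\sigma_t^2\lesssim|e_t|/n$. ∎

## Appendix C: Lower bounds

If nobody is treated and all deaths occur in the last interval, then $\psi$ is a Bernoulli mean. This gives the lower bound $n^{-1/2}$ in all three theorems.

For the remaining terms, it suffices to consider $K\ge K_0$ and $\Gamma\le\Gamma_0$, for a large constant $K_0$ and a small constant $\Gamma_0$. Indeed, the bound $n^{-1/2}$ covers bounded $K$ and bounded $n$. If $\Gamma>\Gamma_0$ and $n$ is large, choose a smaller number of intervals for which $\Gamma\in[\Gamma_0/2,\Gamma_0]$, and let nothing happen in the others.

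### C.1. A submodel

Put $u=\min(q,m)$ and $v=\max(q,m)$. Excluding $(0,0)$ and $(1,1)$, there are four cases:

- **R:** intervention (1) with $u<1$ and $0<v\le1$.
- **E:** intervention (1) with $u\ge1$ and $v>1$.
- **M:** intervention (1) with $u<1<v$.
- **O:** intervention (5).

We use two states that never change, and no deaths among the untreated. For $d>2$, split state 1 into $d-1$ equal copies. This changes neither $\psi$ nor the information in the data.

The first interval produces waiting masses $r^*=(r_0,r_0)$ and $\rho^*=(w_1r_0,w_2r_0)$. Anyone treated in it survives. The baseline state probabilities are chosen to make the coordinates of $r^*$ equal.

- In case E, nobody is treated in the first interval, so $r_0=1/2$ and $w=(1,1)$.
- In cases R and M, give only the treatment with multiplier $u$, with probabilities $h(x)\in(0,1)$. Then $w_x=\{1-uh(x)\}/\{1-h(x)\}$ can be any number above one. Take $w=(2,3)$ in case R. In case M, take $w=(v-2\iota,v+3\iota)$ with $\iota=(v-1)/4$.
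- In case O, give only a treatment whose multiplier differs from one, with small unequal probabilities $h(x)$. Then $\delta\ne1$, and the two values $w_x=1/\{1+(\delta-1)h(x)\}$ differ.

In each later interval, give only the treatment with multiplier $v$. For a small parameter $\lambda\in[0,\infty)^2$ that varies between intervals, let

$$e(1)=\lambda_1+2\lambda_2,\qquad e(2)=\lambda_1+\lambda_2.$$

Recipients in state 1 survive. Recipients in state 2 die, except that in case E we take $e(2,0)=\lambda_1$ and $e(2,1)=\lambda_2$.

Let $S\in\mathbb R^5$ consist of $r$, $\rho$ and the counterfactual risk accumulated so far. Then (2) becomes

$$S_{k+1}=S_k+G(S_k,\lambda^{(k)}),\qquad S_2=(r^*,\rho^*,0),$$

where $G=(-re,\,-a,\,a(2,1))$. The fifth coordinate of $S_{K+1}$ is $\psi$.

Fix a small box $\mathcal B$ around $(r^*,\rho^*)$. Outside it, define $G$ by first projecting $(r,\rho)$ onto $\mathcal B$. As in Lemma 2,

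$$|G(S,\lambda)|\lesssim|\lambda|,\qquad|G(S,\lambda)-G(S',\lambda')|\lesssim|\lambda-\lambda'|+|\lambda|\,|S-S'|.\tag{12}$$

If $\sum_k|\lambda^{(k)}|$ is small enough, the path stays in $\mathcal B$. The recursion is then the true one, and the law belongs to $\mathcal P_K$ for $c\le c_0(q,m,d)$.

### C.2. Two priors for one interval

**Lemma 4.** *Let $F$ be continuous on $\mathbb R^p$, positively homogeneous of positive degree, and not a polynomial. There are probability densities $\kappa_0,\kappa_1$, with all moments finite, whose characteristic functions agree on $[-1,1]^p$ and which satisfy $\int F\kappa_1>\int F\kappa_0$.*

*Proof.* The Fourier transform of the tempered distribution $F$ is homogeneous, so its support is a cone. This support is not contained in $\{0\}$, because $F$ is not a polynomial. Hence some Schwartz function $\kappa$, with Fourier transform vanishing on $[-1,1]^p$, has $\int F\kappa\ne0$. Taking a real or imaginary part and adjusting the sign, we may assume that $\kappa$ is real and $\int F\kappa>0$. Since $\int\kappa=0$, its positive and negative parts have equal mass. Normalize them to obtain $\kappa_1$ and $\kappa_0$. ∎

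Let $D=\lceil A\Lambda\rceil$, where the absolute constant $A$ is fixed in Lemma 6. For a small constant $\theta>0$, define

$$\varepsilon=b=\frac1{n\Lambda}\quad\text{in cases R, E and O},\qquad\varepsilon=\frac\theta K,\quad b=\sqrt{\frac\varepsilon{n\Lambda}}\quad\text{in case M}.$$

We choose the constants in the order $A,\mathcal B,\theta,\Gamma_0,K_0$. The implicit constants below do not depend on the last three. Note that $\Lambda/n\lesssim\Gamma$ is small.

**Lemma 5.** *For every $S$ with $(r,\rho)\in\mathcal B$, there are laws $\pi_S^0,\pi_S^1$ for $\lambda$, with expectations $\mathbb E_0,\mathbb E_1$, such that:*

1. *They have equal moments through degree $D$. They are supported in a rectangle $I_1\times I_2$ whose upper corner $\bar\lambda$ satisfies $0<\bar\lambda_i\lesssim\varepsilon+\Lambda/n$ and $|I_i|^2\le16\Lambda\bar\lambda_i/n$.*
2. *For some $\lambda^\circ$ and both $j$, $\mathbb E_j|\lambda|\lesssim\varepsilon$ and $\mathbb E_j|\lambda-\lambda^\circ|^2\lesssim b^2$.*
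3. *$\mathbb E_1G_5(S,\lambda)-\mathbb E_0G_5(S,\lambda)\gtrsim b$.*

*Proof in cases R, E and O.* Expanding (1) or (5) at $\lambda=0$ gives

$$G_5(S,\lambda)=\phi(\lambda)+O(|\lambda|\operatorname{diam}\mathcal B+|\lambda|^2),$$

where

$$\phi=\frac{vr_0\{e(1)+e(2)\}\,w_2e(2)}{w_1e(1)+w_2e(2)}\quad\text{in cases R and O},$$

$$\phi=\frac{\lambda_2}2+\frac{(v-1)(2\lambda_1+3\lambda_2)\lambda_2}{4(\lambda_1+\lambda_2)}\quad\text{in case E}.$$

Each function is Lipschitz and homogeneous of degree one. Neither is linear, since its denominator does not divide its numerator. A homogeneous quadratic polynomial that is even in each coordinate is linear in the squared coordinates. Therefore $F(U)=\phi(U_1^2,U_2^2)$ is not a polynomial, and Lemma 4 applies.

Let $\pi_S^j$ be the law of

$$\lambda_i=\frac\Lambda n\sin^2\frac{U_i}{2D},\qquad U\sim\kappa_j.$$

A polynomial of degree at most $D$ in $\lambda$ is a trigonometric polynomial in $U$ with frequencies in $[-1,1]^2$. This proves part 1, with $I_i=[0,\Lambda/n]$.

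Since $\lambda_i\le\Lambda U_i^2/(4nD^2)$, part 2 holds with $\lambda^\circ=0$. Finally, $\lambda_i=\Lambda\{U_i^2+O(U_i^4/D^2)\}/(4nD^2)$. The difference in part 3 is therefore

$$\frac\Lambda{4nD^2}\Big\{\int F(\kappa_1-\kappa_0)+O\big(D^{-2}+\operatorname{diam}\mathcal B+\Lambda/n\big)\Big\}\gtrsim b.$$

*Proof in case M.* At the center of $\mathcal B$, we have $\ell=r_0\iota(\lambda_2-\lambda_1)$. Fix $\lambda_1=\varepsilon$. Throughout a sufficiently small box, we then have $\ell=\ell'X$, where

$$X=\lambda_2-\varepsilon',\qquad\ell'\asymp1,\qquad\varepsilon'\in[\varepsilon/2,2\varepsilon].$$

Set $\lambda^\circ=(\varepsilon,\varepsilon')$. Evaluating $\nu^\downarrow$ and $\nu^\uparrow$ at $(x,y)=(2,1)$, formula (1) reads

$$G_5=\rho(2)e(2)+\ell\nu^\downarrow+\ell_+(\nu^\uparrow-\nu^\downarrow).$$

Both $\nu^\downarrow$ and $\nu^\uparrow$ are $O(1/\varepsilon)$-Lipschitz in $\lambda_2$. At $\lambda^\circ$,

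$$\nu^\uparrow-\nu^\downarrow=\frac{w_2}{w_1+w_2}-\frac{2w_2}{3w_1+2w_2}+O(\varepsilon+\operatorname{diam}\mathcal B)\gtrsim1.$$

Consequently, for coefficients $c_1$ and $c_2\asymp1$ that do not depend on $X$,

$$G_5(S,\lambda)=G_5(S,\lambda^\circ)+c_1X+c_2X_++O(X^2/\varepsilon).\tag{13}$$

Let $I_1=\{\varepsilon\}$ and $I_2=[i_-,i_+]$, where $\sqrt{i_\pm}=(\sqrt{\varepsilon'}\pm\sqrt{\Lambda/n})_+$. Considering $\varepsilon'\ge\Lambda/n$ and $\varepsilon'<\Lambda/n$ separately gives

$$(\varepsilon'-i_-)(i_+-\varepsilon')\asymp\frac{\varepsilon\Lambda}n,\qquad|I_2|\le4\sqrt{\frac{\Lambda i_+}n}\lesssim\sqrt{\frac{\varepsilon\Lambda}n}+\frac\Lambda n.$$

Choose $\vartheta\in(0,\pi)$ with $i_-+|I_2|\sin^2(\vartheta/2)=\varepsilon'$. Apply Lemma 4 to $F(U)=U_+$ on $\mathbb R$, and put

$$\lambda_2=i_-+|I_2|\sin^2\frac{\vartheta+U/D}2,\qquad U\sim\kappa_j.$$

Part 1 follows as before. Taylor expansion gives $X=b'U+O(\eta bU^2)$, where

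$$b'=\frac{\sqrt{(\varepsilon'-i_-)(i_+-\varepsilon')}}D\asymp b,\qquad\eta=\frac1\Lambda+\frac b\varepsilon=\frac1\Lambda+\sqrt{\Gamma/\theta}.$$

Since $\eta$ is small, part 2 follows. The linear term in (13) has the same mean under both priors. The difference in part 3 is thus

$$c_2b'\int U_+(\kappa_1-\kappa_0)+O(\eta b)\gtrsim b.\qquad∎$$

**Lemma 6.** *For a sufficiently large absolute constant $A$, the two priors induce laws for one interval's data within total variation distance $K^{-2}$. This holds for every list of at most $n$ waiting individuals.*

*Proof.* We count a recipient's outcome as part of the data of the interval in which they are treated. The law $P_\lambda$ of the observation on an individual in state $x$ is affine in $\lambda$. Hence

$$\sum_o\frac{P_\lambda(o)P_{\lambda'}(o)}{P_{\bar\lambda}(o)}=1+\langle\lambda-\bar\lambda,\lambda'-\bar\lambda\rangle_x$$

for a positive semidefinite bilinear form. Each treatment cell has probability equal to a linear combination of $\lambda_1,\lambda_2$ with coefficients in $\{0,1,2\}$. The untreated cell has probability at least $1/2$. Cauchy–Schwarz therefore gives $\langle h,h\rangle_x\le C\sum_ih_i^2/\bar\lambda_i$. By part 1 of Lemma 5, the displayed bilinear term has absolute value at most $C_1\Lambda/n$, with $C_1$ absolute.

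Let $p_0,p_1$ be the two mixture laws for the whole list, and let $\bar p$ be its law at $\bar\lambda$. Then

$$4\,\mathrm{TV}(p_0,p_1)^2\le\sum\frac{(p_1-p_0)^2}{\bar p}=\iint\prod_i\{1+\langle\lambda-\bar\lambda,\lambda'-\bar\lambda\rangle_{x_i}\}\,d(\pi_S^1-\pi_S^0)^{\otimes2}.$$

Expand the product. Terms of degree at most $D$ vanish by moment matching. If $A\ge\max\{4,\exp(2)C_1\}$, the other terms sum to at most

$$4\sum_{j>D}\frac{(C_1\Lambda)^j}{j!}\le4\exp(-D)\le4K^{-4}.\qquad∎$$

### C.3. Combining the intervals

Define a nonrandom path by

$$S_2^0=S_2,\qquad S_{k+1}^0=S_k^0+\int G(S_k^0,\lambda)\,d\pi^0_{S_k^0}(\lambda).$$

It moves by $O(K\varepsilon)$. Since $K\varepsilon$ equals $\Gamma$ or $\theta$, its first four coordinates stay in $\mathcal B$.

Under prior $j\in\{0,1\}$, draw the $\lambda^{(k)}$ independently from $\pi^j_{S_k^0}$. Earlier data are independent of $\lambda^{(k)}$. We can therefore couple the samples one interval at a time, and Lemma 6 shows that their laws are within total variation distance $1/K$.

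It remains to show that the recursion preserves the separation between the priors. Let

$$\gamma_k=\int G(S_k^0,\lambda)\,d(\pi^1_{S_k^0}-\pi^0_{S_k^0})(\lambda).$$

By (12) and Lemma 5, $|\gamma_k|\lesssim b$, and the fifth coordinate of $\gamma_k$ is $\gtrsim b$. Under prior $j$,

$$\begin{aligned}S_k-S_k^0=j\sum_{i=2}^{k-1}\gamma_i&+\sum_{i=2}^{k-1}\{G(S_i^0,\lambda^{(i)})-\mathbb E_jG(S_i^0,\lambda^{(i)})\}\\&+\sum_{i=2}^{k-1}\{G(S_i,\lambda^{(i)})-G(S_i^0,\lambda^{(i)})\}.\end{aligned}$$

The second sum has independent centered terms, so its expected norm is $O(\sqrt K\,b)$. Since $\lambda^{(i)}$ is independent of $S_i$, the third sum has expected norm $O(K\varepsilon)\max_i\mathbb E_j|S_i-S_i^0|$. As $K\varepsilon$ is small, this first gives $\max_i\mathbb E_j|S_i-S_i^0|\lesssim Kb$, and then

$$\mathbb E_j\Big|S_{K+1}-S_{K+1}^0-j\sum_{k=2}^K\gamma_k\Big|\lesssim Kb\,(K^{-1/2}+K\varepsilon).\tag{14}$$

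Let $\psi_j$ be the fifth coordinate of $S_{K+1}^0+j\sum_k\gamma_k$. Then $\Delta=\psi_1-\psi_0\gtrsim Kb$. Apply Markov's inequality to (14) and to $\sum_k|\lambda^{(k)}|$. For suitable $\theta,\Gamma_0,K_0$, with probability at least $0.9$ under prior $j$, the law belongs to $\mathcal P_K$ and satisfies $|\psi-\psi_j|\le\Delta/4$.

Given an estimator with maximum error $R$, select the $\psi_j$ nearer to its value. This test errs with probability at most $0.1+4R/\Delta$ under either prior. The two error probabilities sum to at least $1-1/K$. Therefore $R\gtrsim Kb$.

Finally, $Kb=\Gamma$ in cases R, E and O, and $Kb=\sqrt{\theta\Gamma}$ in case M. This completes the proofs of Theorems 1–3. ∎

## Appendix D: Proof of Proposition 1

Take two fixed states with probabilities $1/3$ and $2/3$. In the first interval, give only $H$, with probabilities $1/3$ and $2/3$ respectively. Each state then has waiting mass $2/9$. In later intervals, give only $B$, with probability $1/K$ in both states.

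For $x=1,2$, let $P^{(x)}$ be the law under which exactly the recipients of $B$ in state $x$ die, all in interval $K$. Under the intervention, the waiting masses remain in the ratio $1:2$. Hence $\psi^{(2)}=2\psi^{(1)}$.

With a saturated model, the estimator is $\sum_iW_iY_{K,i}/\sum_iW_i$, where $W_i$ is the final weight and $0/0=0$. After the first interval, recipients of $H$ have weight zero, and waiting individuals have weight $3/2$ or $3$ according to their state.

Let $N_k$ count the recipients of $B$ in interval $k$, and let $N_{k2}$ count those in state 2. The estimated factor $\hat\alpha_k$ is $N_k$ divided by the total previous weight of these recipients. If $N_k=0$, allow any value in $[0,1]$. Recipients' weights are multiplied by $\hat\alpha_k$. The weights of those still waiting are multiplied by

$$\frac{1-\hat\alpha_k/K}{1-1/K}.$$

By induction, $\hat\alpha_k\le1$, and the waiting weights stay at least one and in the ratio $1:2$. All weights are at most $3(1-1/K)^{-(K-1)}<9$.

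It follows that the recipients in interval $k$ have total weight $N_k$, of which state 2 receives the fraction $g(N_{k2}/N_k)$, where $g(s)=2s/(1+s)$. Couple the two laws by using the same covariates and treatments. Then

$$\hat\psi^{(2)}-2\hat\psi^{(1)}=\frac{\sum_{k:N_k\ge1}N_k\{3g(N_{k2}/N_k)-2\}}{\sum_iW_i}.$$

Given $N_k\ge1$, the count $N_{k2}$ is $\mathrm{Binomial}(N_k,1/2)$. Since $g(1/2)=2/3$ and $g''\le-1/2$ on $[0,1]$, each term of the numerator has conditional mean at most $-3/16$. Consequently,

$$\mathbb E|\hat\psi^{(2)}-\psi^{(2)}|+2\,\mathbb E|\hat\psi^{(1)}-\psi^{(1)}|\ge\frac1{48n}\sum_{k=2}^KP(N_k\ge1).$$

Each $N_k$ is binomial with $n$ trials and success probability at least $4/(27K)$. The right side is therefore $\gtrsim\min(1,K/n)$, so one of the two laws has the stated error. ∎
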